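# Worst-Case Tracking Error Caused by Undetected Faults in Signum-Controlled Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the tracking error caused by faults that never trigger an alarm. First-order agents on a connected undirected graph follow a leader under a signum baseline controller, and each agent runs a fault detection estimator with constant threshold $\nu$. Apart from a decaying transient, the error of an agent is at most $2\nu$ times the expected number of visits that a random walk started there pays to faulty agents before it reaches the leader. Suppose that the fault magnitude is unrestricted and that the leader's speed bound is at least $2\nu$ times the largest weighted degree. Then the worst-case error is at least half of this bound for every admissible switching gain, and it equals the bound for a single faulty agent and for bipartite graphs. When all agents may fail and the estimators are fast enough, equality is characterized by a fractional coloring condition, and the high-gain limit of the worst-case mean offset of the leader's neighbors is given by the maximum cut of the graph. For faults of bounded magnitude and the smallest admissible gain, a refined bound is asymptotically exact as the estimators become fast. Exchanging sliding-mode observer states removes the amplification.

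## 1. Introduction

Active fault-tolerant control (FTC) of a multi-agent system relies on a baseline controller until a diagnostic module raises an alarm. In the distributed scheme of Khalili et al. (2015), later extended to asymmetric weights (Khalili et al., 2018), the baseline controller contains a signum term of the kind used for distributed tracking (see, e.g., Cao and Ren, 2012). One uncertainty bound sets both the gain of this term and the detection threshold. The 2015 paper proves exact tracking in the absence of faults and after detection. A fault can, however, keep its residual below the threshold forever. The designer then needs to know how far the network can be driven from the leader, and whether a larger switching gain helps.

For centralized FTC, boundedness before detection was studied by Zhang et al. (2004). Undetectable inputs and their impact have been analyzed mainly for linear systems (see, for instance, Pasqualetti et al., 2012; Teixeira et al., 2015; Murguia and Ruths, 2018). The closest results for discontinuous protocols concern unknown but bounded noise (Bauso et al., 2009; Shi et al., 2018). In particular, Shi et al. bound the local disagreement of a signum-type protocol by a quantity that grows with the largest degree times the noise amplitude. Hitting times govern linear consensus under white noise (Jadbabaie and Olshevsky, 2015), and neighbor averaging is known to accumulate large skews in clock synchronization (Locher and Wattenhofer, 2006). We are not aware of earlier matching bounds for a signum network on a general graph, or of a link between its worst-case error and colorings or cuts.

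This paper gives such results for the baseline controller and detector of Khalili et al. (2015). Theorem 1 bounds the error up to the first alarm. For faults of unrestricted magnitude and a leader that may move fast enough, Theorem 2 shows that no switching gain improves this bound by more than a factor of two. On a path of $M$ agents that may all fail, for example, the worst-case error is then exactly $2\nu M^2$. Theorems 3 and 4 describe, for sufficiently fast estimators, when the gain helps at all and how much it helps in the limit. Theorem 5 treats faults of bounded magnitude, and Theorem 6 gives a remedy. The lower bounds use the classical idea of dithering a relay (Zames and Shneydor, 1976). Here the dither is supplied by the faults, and neighboring agents must take turns, which is why colorings and cuts appear.

## 2. Graph Theory Notation

The followers form the node set $V=\{1,\dots,M\}$ of an undirected graph $\mathcal G$ with weights $k_{ij}=k_{ji}\ge0$, $k_{ii}=0$. The link from the leader to agent $i$ has weight $b_i\ge0$. Let

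$$A=[k_{ij}],\qquad d_i=b_i+\sum_{j}k_{ij},\qquad D={\rm diag}(d),\qquad H=D-A,$$

and let $d_{\max}=\max_id_i$ and $\bar b=\sum_ib_i$. The indicator vector of $F\subseteq V$ is $\mathbf 1_F$, and $\mathbf 1=\mathbf 1_V$. Inequalities, absolute values, minima and limits of vectors are taken componentwise.

If $\mathcal G$ is connected and $b\neq0$, then $H$ is positive definite, $H^{-1}$ has positive entries, and $H\pi=\lambda\pi$ for some $\lambda>0$ and some vector $\pi$ with positive entries. Also $H\mathbf 1=b$. Define

$$g^F=H^{-1}D\mathbf 1_F=\mathbf 1_F+H^{-1}A\mathbf 1_F=\sum_{m\ge0}(D^{-1}A)^m\mathbf 1_F. \tag{1}$$

Consider the random walk that moves from $i$ to $j$ with probability $k_{ij}/d_i$ and to the leader with probability $b_i/d_i$. By (1), $g^F_i$ is the expected number of visits to $F$ before the leader is reached, starting from $i$. Thus $g_i^V$ is the hitting time of the leader. We write $R=\max_i(H^{-1})_{ii}$ for the largest effective resistance to the leader.

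A node set is independent if it contains no edge of $\mathcal G$. The stable set polytope ${\rm STAB}$ is the convex hull of the indicator vectors of independent sets. If $0\le p\le p'$ and $p'\in{\rm STAB}$, then $p\in{\rm STAB}$. The fractional chromatic number $\chi_f$ is the least $c>0$ with $\mathbf 1/c\in{\rm STAB}$ (Scheinerman and Ullman, 1997). The maximum cut is ${\rm mc}=\max_{S\subseteq V}\sum_{i\in S,\,j\in V\setminus S}k_{ij}$.

## 3. Problem Formulation

The controller and the detector act on each state component separately, so we fix one component. The $i$th agent, its baseline controller and its fault detection estimator are

$$\begin{aligned}
\dot x_i&=\phi_i+u_i+w_i,\\
u_i&=-\phi_i-s_i-K\,{\rm sgn}(s_i),\\
\dot{\hat x}_i&=\phi_i+u_i+h(x_i-\hat x_i),
\end{aligned} \tag{2}$$

where $s_i=\sum_jk_{ij}(x_i-x_j)+b_i(x_i-x^r)$, $x^r$ is the leader's state, $\phi_i$ is the known nonlinearity and $h>0$. The signal $w_i$ is the sum of the modeling uncertainty $\eta_i$ and the fault term. The switching gain is $K=\bar\eta+\kappa$.

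**Assumption 1.** The graph $\mathcal G$ is fixed and connected, and $b\ne0$.

**Assumption 2.** There are constants $\bar\eta>0$ and $\kappa\ge v\ge0$ such that $|\eta_i|\le\bar\eta$ and $|\dot x^r|\le v$. The residual $\epsilon_i=x_i-\hat x_i$ satisfies $|\epsilon_i(0)|\le\nu$, where $\nu=\bar\eta/h$. An alarm is raised when some $|\epsilon_i|$ exceeds $\nu$.

Assumption 2 specializes Khalili et al. (2015) to a common constant uncertainty bound. Their threshold equals $\nu$ identically when the bound on the initial residual is chosen as $\nu$. We distinguish $\kappa$ from $v$ in order to study gain margins. Both assumptions are in force throughout.

With $e=x-x^r\mathbf 1$ we have $s=He$ and

$$\dot e=-s-K\sigma+w-\dot x^r\mathbf 1,\qquad \dot\epsilon=-h\epsilon+w. \tag{3}$$

Solutions are understood in the sense of Filippov (1988): $\sigma_i={\rm sgn}(s_i)$ if $s_i\neq0$, and $\sigma_i\in[-1,1]$ otherwise. They exist for all $t\ge0$ when $w$ is measurable and locally bounded.

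Let $F\subseteq V$ be the set of agents that may be faulty. An *undetected scenario* consists of initial conditions and measurable, locally bounded signals $w$ and $\dot x^r$ such that, for all $t\ge0$,

$$|\dot x^r|\le v,\qquad |w_i|\le\bar\eta\ \ (i\notin F),\qquad |\epsilon|\le\nu\mathbf 1.$$

The worst-case error is

$$W_i(F)=\sup\ \limsup_{t\to\infty}|e_i(t)|,$$

where the supremum is over undetected scenarios. We write $W_i^\Phi(F)$ when the fault magnitude is also limited to $\Phi$, that is, $|w_i|\le\bar\eta+\Phi$. Thus $W=W^\infty$. The set of scenarios is invariant under a change of sign of all signals, so it suffices to bound $e$ from above.

The objectives are:

1. to bound the tracking error before the first alarm;
2. to determine $W(F)$ and its dependence on $\kappa$;
3. to remove the dependence of the error on the graph.

## 4. Baseline Controller Performance before Fault Detection

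This section derives the upper bound. Two lemmas are needed. Let ${\rm sg}(a)=1$ for $a>0$ and ${\rm sg}(a)=-1$ for $a\le0$.

**Lemma 1.** *Let $y(t)\in\mathbb R^M$ be locally absolutely continuous, except for locally finitely many downward jumps.*

*(a) Suppose that, for almost every $t$ and every $i$, $(Hy)_i>0$ implies $\dot y_i\le-(Hy)_i$. Then $y(t)\le m(0)\exp(-\lambda t)\pi$, where $m=\max\{0,\max_iy_i/\pi_i\}$.*

*(b) Suppose that, almost everywhere,*

$$\dot y\le-Hy-K\,{\rm sg}(Hy)+w-\dot x^r\mathbf 1. \tag{4}$$

*Then every solution of (3) satisfies $\liminf_{t\to\infty}(e-y)\ge0$.*

*(c) Two solutions $e,e'$ of (3) with the same $w$ and $\dot x^r$ satisfy $e-e'\to0$.*

**Proof.** At almost every time with $m>0$, we have $\dot m=\dot y_i/\pi_i$ for an index $i$ attaining the maximum. For this index $y_i=m\pi_i$, while $y\le m\pi$. Since $H$ has nonpositive off-diagonal entries, $(Hy)_i\ge m(H\pi)_i=\lambda m\pi_i>0$. Hence $\dot m\le-\lambda m$. Jumps cannot increase $m$, so (a) follows.

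If $(Hy)_i>(He)_i$, then ${\rm sg}((Hy)_i)\ge\sigma_i$. Therefore (a) applies to $y-e$, which gives (b). For the same reason it applies to $\pm(e-e')$, which gives (c). $\square$

The second lemma limits the displacement that a fault can produce in excess of $\bar\eta$. It is a burst bound in the sense of Cruz (1991). Define

$$\Delta_\Phi=\frac{\Phi}{h}\ln\Big(1+\frac{2\bar\eta}{\Phi}\Big)\quad(0<\Phi<\infty),\qquad\Delta_\infty=2\nu.$$

**Lemma 2.** *Suppose that $|\epsilon_i|\le\nu$ and $w_i\le\bar\eta+\Phi$ on an interval. Then there is a locally absolutely continuous $q_i$ with $0\le q_i\le\Delta_\Phi$ and $w_i-\bar\eta\le\dot q_i$ on that interval. For $\Phi=\infty$ one can take $q_i=\epsilon_i+\nu$.*

**Proof.** Put $a=\bar\eta-h\epsilon_i\ge0$ and $c=w_i-\bar\eta\le\Phi$. Then $\dot\epsilon_i=c+a\ge c$, which settles the case $\Phi=\infty$. Otherwise, let

$$q_i=\int_{-\nu}^{\epsilon_i}\frac{\Phi\,d\alpha}{\Phi+\bar\eta-h\alpha}\in[0,\Delta_\Phi].$$

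Then $\dot q_i=\Phi(c+a)/(\Phi+a)\ge c$, because $\Phi a\ge ca$. $\square$

The next result covers the period between fault occurrence and detection, whether that period is finite or not.

**Theorem 1.** *Let $0<\Phi\le\infty$. Suppose that $|w_i|\le\bar\eta$ for $i\notin F$ and $|w_i|\le\bar\eta+\Phi$ for $i\in F$. Then, up to the first alarm,*

$$|e(t)|\le\Delta_\Phi\,g^F+\exp(-\lambda t)\Big(\max_j\frac{|e_j(0)|}{\pi_j}\Big)\pi .$$

*In particular, $W^\Phi(F)\le\Delta_\Phi g^F$ and $W(F)\le2\nu g^F$.*

**Proof.** Take $q_i$ from Lemma 2 for $i\in F$, and $q_i=0$ otherwise. Set

$$y=e-q-\Delta_\Phi H^{-1}A\mathbf 1_F. \tag{5}$$

Then $s=Hy+Dq+A(\Delta_\Phi\mathbf 1_F-q)\ge Hy$. If $(Hy)_i>0$, then $\sigma_i=1$, and

$$\dot y_i\le-s_i-K+\bar\eta+v\le-(Hy)_i .$$

Since $y(0)\le e(0)$, Lemma 1(a) bounds $y$ by the transient term. Finally, $q+\Delta_\Phi H^{-1}A\mathbf 1_F\le\Delta_\Phi g^F$ by (1). The same argument applies to $-e$. $\square$

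## 5. Worst-Case Undetected Faults

We now construct faults that approach the bound. A fault can shift the state of its agent quickly by up to $2\nu$ without an alarm. In this way it decides when that agent's relay pushes up and when it pushes down. The next lemma reduces the construction to a condition on time averages.

For $z\in\mathbb R^M$ and $|\xi|\le\nu\mathbf 1_F$, define

$$\Gamma(z,\xi)=-H(z+\xi)-K\,{\rm sg}\big(H(z+\xi)\big)+h\xi+\bar\eta\mathbf 1_{V\setminus F}+v\mathbf 1 .$$

**Lemma 3.** *Let $\Xi$ be a random vector with finitely many values and $|\Xi|\le\nu\mathbf 1_F$. Suppose that $\mathbb E\,\Gamma(z,\Xi)\ge0$. Then*

$$W(F)\ge z+\nu\mathbf 1_F .$$

*Moreover, for every $\delta>0$ there are an undetected scenario, with smooth periodic $w$, and a periodic function $\xi(t)$ such that $\liminf(e-\xi)\ge z-\delta\mathbf 1$. The mean of $\xi$ is within $\delta$ of $\mathbb E\,\Xi$ in each component.*

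**Proof.** Fix $\gamma>0$. Choose a smooth $1$-periodic function $\xi_0$ with $|\xi_0|\le\nu\mathbf 1_F$ and $\xi_0(0)=0$ that takes the value $\nu\mathbf 1_F$ at some instant. Let it equal each value of $\Xi$ during a fraction of the period close to the probability of that value. Since $\Gamma(z,\cdot)$ is bounded, we can arrange that the mean $\bar\psi$ of $\psi(t)=\Gamma(z,\xi_0(t))$ satisfies $\bar\psi\ge-\gamma\mathbf 1$, and that the mean of $\xi_0$ is within $\gamma$ of $\mathbb E\,\Xi$.

For $\tau>0$, put

$$\xi(t)=\xi_0(t/\tau),\qquad r(t)=\int_0^t\big(\psi(t'/\tau)-\bar\psi\big)\,dt'.$$

The function $r$ is periodic and of size $O(\tau)$. Choose $\tau$ so that $|r|\le\gamma\mathbf 1$ and $|Hr|\le\gamma\mathbf 1$. Take

$$\dot x^r=-v,\qquad \epsilon(0)=0,\qquad w=\dot\xi+h\xi+\bar\eta\mathbf 1_{V\setminus F}.$$

Then $\epsilon_i=\xi_i$ for $i\in F$, and $0\le\epsilon_i\le\nu$ otherwise. No alarm occurs.

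Let $z'=z-2\gamma H^{-1}\mathbf 1+r$. Since $Hz'\le Hz-\gamma\mathbf 1$ and sg is nondecreasing, $\Gamma(z',\xi)\ge\Gamma(z,\xi)+\gamma\mathbf 1$. Hence $y=z'+\xi$ satisfies

$$\dot y=\Gamma(z,\xi)-\bar\psi+\dot\xi\le\Gamma(z',\xi)+\dot\xi,$$

which is (4). By Lemma 1(b), $\liminf(e-\xi)\ge z-2\gamma H^{-1}\mathbf 1-\gamma\mathbf 1$. Both claims follow because $\gamma$ is arbitrary and $\xi=\nu\mathbf 1_F$ in every period. $\square$

**Remark 1:** For $v>0$ and agents with at least two state components, these signals belong to the class of smooth, time-invariant process faults of Khalili et al. (2015). Let the second component be fault free, with leader state $vt$ and zero initial errors. Theorem 1 with $F=\emptyset$ gives $x_{i2}=vt$. The fault function $f_{i1}(x_i)=w_i(x_{i2}/v)$, with zero uncertainty, then reproduces $w_i$ in the first component.

### 5.1 Bounds for Arbitrary Switching Gain

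Let $Z_F$ be the set of vectors with entries $\pm1$ on $F$ and $0$ elsewhere. For $\zeta\in Z_F$, put

$$m=\min\{v\mathbf 1,\ \nu|H\zeta|\},\qquad z=H^{-1}m, \tag{6}$$

and let $\Xi=\pm\nu\zeta$ with equal probabilities. For each $i$, at least one of the two numbers $m_i\pm\nu(H\zeta)_i$ is nonpositive. Thus $\mathbb E\,{\rm sg}(H(z+\Xi))\le0$, and $\mathbb E\,\Gamma(z,\Xi)\ge-m+v\mathbf 1\ge0$. Lemma 3 gives

$$W(F)\ge H^{-1}\min\{v\mathbf 1,\ \nu|H\zeta|\}+\nu\mathbf 1_F. \tag{7}$$

The right-hand side does not depend on $\kappa$. This leads to the following result.

**Theorem 2.** *Let $F\ne\emptyset$ and $v\ge\nu\max_{j\in F}d_j$. For every $\kappa\ge v$,*

$$\nu g^F\le W(F)\le2\nu g^F .$$

*Moreover, $W(F)=2\nu g^F$ in each of the following cases:*

1. *$F$ consists of one agent;*
2. *$\mathcal G$ is bipartite and $v\ge2\nu d_{\max}$.*

**Proof.** The upper bound is Theorem 1. For the lower bound we use the familiar local optimality of a maximum cut. Let $\zeta$ maximize $\zeta^TH\zeta$ over $Z_F$. Reversing the sign of $\zeta_i$, $i\in F$, changes this quantity by $4d_i-4\zeta_i(H\zeta)_i$, which must be nonpositive. Hence $|H\zeta|\ge D\mathbf 1_F$, and (7) gives $W(F)\ge\nu H^{-1}D\mathbf 1_F=\nu g^F$.

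In case 1, take $\zeta=\mathbf 1_F$. In case 2, give $\zeta$ opposite signs on the two sides of the bipartition. In both cases $|H\zeta|=(D+A)\mathbf 1_F$ and $\nu|H\zeta|\le v\mathbf 1$. By (1), $H^{-1}(D+A)\mathbf 1_F=2g^F-\mathbf 1_F$. Therefore (7) gives $W(F)\ge2\nu g^F$. $\square$

**Remark 2:** Since $\nu=\bar\eta/h$, the conditions on $v$ hold for any $v>0$ once the estimators are fast enough. For one faulty agent $j$, the theorem gives $W_j=2\nu d_j(H^{-1})_{jj}$. This is $2\nu$ times the degree of the agent times its effective resistance to the leader.

### 5.2 Exact Condition for a Gain Margin to Help

Suppose that all agents may be faulty. To hold the network at the bound, each agent needs a certain share of the time during which its relay pushes upward. Two neighbors cannot use their shares simultaneously. For $\kappa>0$, the required shares turn out to be

$$p^*=(\kappa I+\nu H)^{-1}\Big(\frac{\kappa-v}{2}\mathbf 1+\nu d\Big).$$

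The inverse here has nonnegative entries and a positive diagonal, so $p^*\ge0$.

**Theorem 3.** *Let $\kappa>0$ and $h\ge d_{\max}$. If $p^*\in{\rm STAB}$, then $W(V)=2\nu g^V$. Otherwise, $W_i(V)<2\nu g_i^V$ for every $i$.*

**Proof.** Put $z^*=2\nu g^V-\nu\mathbf 1$, so that $Hz^*=\nu(D+A)\mathbf 1$. For $a\in[0,1]^M$,

$$H(z^*+\nu\mathbf 1-2\nu a)=2\nu(d-Ha),\qquad (d-Ha)_i=d_i(1-a_i)+\sum_jk_{ij}a_j\ge0. \tag{8}$$

*Step 1: sufficiency.* If $S$ is independent and $a=\mathbf 1_S$, the vector in (8) vanishes exactly on $S$. Using $h\nu=\bar\eta$, we obtain

$$\Gamma(z^*,\nu\mathbf 1-2\nu\mathbf 1_S)=2(\kappa I+\nu H)(\mathbf 1_S-p^*).$$

If $p^*\in{\rm STAB}$, there is a random independent set $S$ with $\mathbb E\,\mathbf 1_S=p^*$. Lemma 3 then gives $W(V)\ge z^*+\nu\mathbf 1=2\nu g^V$.

*Step 2: separation.* Now let $p^*\notin{\rm STAB}$, and consider any undetected scenario. By Lemma 1(c), we may assume $e(0)=0$. Put

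$$y=z^*-e+\epsilon,\qquad a=\frac{\nu\mathbf 1-\epsilon}{2\nu}\in[0,1]^M .$$

This $y$ is the negative of (5) for $F=V$ and $\Phi=\infty$. The proof of Theorem 1 therefore gives $y\ge0$ and $|e|\le2\nu g^V$ for all $t$. From (3) and (8),

$$s=2\nu(d-Ha)-Hy,\qquad \dot y=s+K\sigma-h\epsilon+\dot x^r\mathbf 1. \tag{9}$$

Let $\mathcal D(y)$ be the set of all vectors $-s-K\sigma+\bar\eta(\mathbf 1-2a)+v\mathbf 1$, where $a\in[0,1]^M$, $s$ is given by (9), and $\sigma$ is an admissible sign of $s$. Almost everywhere, $-\dot y$ is bounded above by an element of $\mathcal D(y)$.

Consider an element of $\mathcal D(0)$, and let $S=\{i:s_i=0\}$. By (8), each $i\in S$ has $a_i=1$ and $a_j=0$ at all its neighbors. Hence $S$ is independent, $a\ge\mathbf 1_S$, and $\sigma\ge\mathbf 1-2\cdot\mathbf 1_S$. The matrix $hI-H$ has nonnegative entries because $h\ge d_{\max}$. The element is therefore at most

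$$-2\nu d-(\kappa-v)\mathbf 1+2K\mathbf 1_S-2\nu(hI-H)a\ \le\ 2(\kappa I+\nu H)(\mathbf 1_S-p^*).$$

The compact convex set $(\kappa I+\nu H)({\rm STAB}-p^*)$ contains no nonnegative vector. Otherwise, some $p\in{\rm STAB}$ would satisfy $p\ge p^*$, which would force $p^*\in{\rm STAB}$. By strict separation, there is $\omega\ge0$ such that $\omega^T$ is negative on this set. After a small perturbation and a rescaling, we may assume that $\omega$ has positive entries and $\omega^T\mathbf 1=1$.

The map $\mathcal D$ is locally bounded and has a closed graph. Hence there are $c,\delta>0$, independent of the scenario, such that $\omega^T\mathcal D(y)\le-c$ whenever $y\ge0$ and $\omega^Ty\le\delta$. In this region $\omega^T\dot y\ge c$. Consequently,

$$\max_jy_j(t)\ge\omega^Ty(t)\ge\delta\qquad\text{for }t\ge\delta/c .$$

*Step 3: propagation to every agent.* By (9), $|\dot y|\le C\mathbf 1$ with $C$ independent of the scenario. Put $\tau=\delta/(2C)$ and fix $t^*\ge\delta/c+\tau$. Some $j$ satisfies $y_j\ge\delta/2$ on $[t^*-\tau,t^*]$.

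More generally, suppose that $y_j\ge\alpha>0$ on $[t^*-\tau',t^*]$ and that $k_{ij}>0$. Whenever $d_iy_i\le k_{ij}\alpha/2$ in this interval, (8) and (9) give

$$s_i\ge-(Hy)_i\ge k_{ij}\alpha/2,\qquad \dot y_i\ge s_i+K-\bar\eta-v\ge k_{ij}\alpha/2 .$$

Thus $y_i\ge\frac12k_{ij}\alpha\min\{1/d_i,\tau'/2\}$ on $[t^*-\tau'/2,t^*]$.

Since $\mathcal G$ is connected, at most $M-1$ such steps give $y(t^*)\ge\delta'\mathbf 1$, where $\delta'>0$ depends neither on $t^*$ nor on the scenario. Hence $e(t^*)\le2\nu g^V-\delta'\mathbf 1$. Sign symmetry completes the proof. $\square$

**Corollary 1.** *Let $\kappa>0$, $h\ge d_{\max}$ and $\theta=(\kappa-v)/(2\kappa)$. Then $W(V)=2\nu g^V$ if $(\theta+\nu d_{\max}/\kappa)\chi_f\le1$, and equality fails at every agent if $\theta\chi_f\ge1$. In particular, for fixed $\mathcal G,b,\bar\eta,\kappa,v$ and all sufficiently large $h$,*

$$W(V)=2\nu g^V\iff\chi_f\,(\kappa-v)<2\kappa .$$

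**Proof.** The vector $(\kappa I+\nu H)(p^*-\theta\mathbf 1)=\nu(d-\theta b)$ has positive entries, so $p_i^*>\theta$ for all $i$. For $c=\theta+\nu d_{\max}/\kappa$, we have $(\kappa I+\nu H)(c\mathbf 1-p^*)\ge0$, so $p^*\le c\mathbf 1$. The claims follow from Theorem 3 and the definition of $\chi_f$. $\square$

**Remark 3:** An odd ring of $M$ followers has $\chi_f=2M/(M-1)$. With sufficiently fast estimators, the gain margin therefore has no effect on $W(V)$ unless $\kappa\ge Mv$.

### 5.3 High-Gain Limit

The effect of a very large gain is described by

$$\Lambda_F=\max_{\zeta\in Z_F}\|H\zeta\|_1,\qquad J(F)=\sup\ \limsup_{T\to\infty}\frac1T\int_0^T|b^Te|\,dt,$$

where the supremum is again over undetected scenarios. If the leader has a single neighbor, linked with unit weight, then $J(F)$ is the worst-case mean absolute error of that neighbor.

**Theorem 4.** *Let $F\neq\emptyset$ and $\kappa>v\ge2\nu d_{\max}$, and put $\rho=(\kappa+2\bar\eta+2v)/(\kappa-v)$. Then*

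$$\nu\Lambda_F\le J(F)\le\rho\,\nu\Lambda_F, \tag{10}$$

$$\frac{\nu\Lambda_F}{\bar b}\le\max_iW_i(F)\le\nu\Big(\rho\Lambda_FR+\sqrt{\Lambda_FR}+1\Big). \tag{11}$$

*In particular,*

$$\lim_{\kappa\to\infty}J(V)=\nu\,(\bar b+4\,{\rm mc}).$$

**Proof.** Write $\Lambda=\Lambda_F$, and choose $\zeta$ attaining it. In (6) we have $m=\nu|H\zeta|$, so $b^Tz=\mathbf 1^THz=\nu\Lambda$. Also $\mathbb E\,\Xi=0$. Lemma 3 thus provides scenarios in which the lower limit of the time average of $b^Te$ is at least $\nu\Lambda-2\delta\bar b$. This proves both lower bounds.

For the upper bounds, consider any undetected scenario. Let $\xi_i=\epsilon_i$ on $F$ and $\xi_i=0$ elsewhere, and put $z=e-\xi$. Then $\dot z=-s-K\sigma+c$, with $|c|\le(\bar\eta+v)\mathbf 1$. By convexity, $\|H\xi\|_1\le\nu\Lambda$. Also $\|H\xi\|_\infty\le2\nu d_{\max}\le v$. The function $U=\frac12z^THz$ satisfies

$$\begin{aligned}
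\dot U&=(s-H\xi)^T(-s-K\sigma+c)\\
&\le\tfrac14\|H\xi\|_2^2-(\kappa-v)\|s\|_1+(K+\bar\eta+v)\|H\xi\|_1\\
&\le-(\kappa-v)\big(\|s\|_1-\rho\nu\Lambda\big).
\end{aligned} \tag{12}$$

Integrating, and using $U\ge0$ and $|b^Te|=|\mathbf 1^Ts|\le\|s\|_1$, gives (10).

Next, let $\|z\|_H^2=z^THz$. No entry of $H^{-1}$ exceeds $R$, so $\|e\|_H^2=s^TH^{-1}s\le R\|s\|_1^2$. Moreover, $\|\xi\|_H^2\le\nu^2\Lambda$. Hence $\|s\|_1\ge(\|z\|_H-\nu\sqrt\Lambda)/\sqrt R$, and (12) yields

$$\limsup\|z\|_H\le\rho\nu\Lambda\sqrt R+\nu\sqrt\Lambda .$$

Since $|e_i|\le\sqrt R\,\|z\|_H+\nu$, this proves (11).

Finally, the Cauchy–Schwarz inequality for the form $H$ gives

$$\Lambda_V=\max_{\zeta,\zeta'\in Z_V}\zeta'^TH\zeta=\max_{\zeta\in Z_V}\zeta^TH\zeta=\bar b+4\,{\rm mc},$$

and $\rho\to1$ as $\kappa\to\infty$. $\square$

**Remark 4:** The lower constant in Theorem 2 cannot be improved. Take the complete graph with unit weights and one unit link to the leader. Then $\max_ig_i^V=M^2$, $\Lambda_V\in\{M^2,M^2+1\}$ and $R=1+2/M$. By (11), $\max_iW_i(V)/(\nu M^2)\to1$ as $M\to\infty$ and $\rho\to1$, provided $v\ge2\nu d_{\max}$.

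**Remark 5:** Computing $J(V)$ is NP-hard. Take unit weights, $\bar b=\bar\eta=v=1$ and $h=2d_{\max}$. A gain $\kappa$ polynomial in $M$ makes $(\rho-1)\Lambda_V<1$. By (10), the integer part of $J(V)/\nu$ is then $1+4\,{\rm mc}$, and computing mc is NP-hard (Garey et al., 1976).

### 5.4 Faults of Bounded Magnitude

The faults in Lemma 3 may be large and fast. The next result shows that, for the smallest admissible gain and fast estimators, the same amplification occurs at any prescribed fault magnitude.

**Theorem 5.** *Let $\kappa=v$, and fix $\bar\eta$ and $0<\Phi<\infty$. For every graph and every $F$,*

$$\lim_{h\to\infty}\frac{W^\Phi(F)}{\Delta_\Phi}=g^F .$$

*For $F=V$, the convergence $W_i^\Phi(V)/(\Delta_\Phi g_i^V)\to1$ is uniform over all agents and all graphs with bounded $d_{\max}$ and bounded chromatic number.*

**Proof.** By Theorem 1, only a lower bound is needed. Color $\mathcal G$ properly with $\chi$ colors, fix $L>0$, and put

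$$T_1=\frac Lh,\qquad T_2=\frac1h\ln\Big(1+\frac{2\bar\eta(1-\exp(-L))}{\Phi}\Big),\qquad T=T_1+T_2 .$$

Divide time into slots of length $T$, assigned cyclically to the colors. In a slot of its own color, an agent $i\in F$ has $w_i=-\bar\eta$ for a time $T_1$ and then $w_i=\bar\eta+\Phi$ for a time $T_2$. In all other cases $w_i=\bar\eta$. Take $\dot x^r=-v$.

If $\epsilon_i\le\nu$ at the start of such a slot, then $h\epsilon_i\le-\bar\eta+2\bar\eta\exp(-L)$ after the first phase. The choice of $T_2$ keeps $h\epsilon_i\le\bar\eta$ throughout the second phase. Since $w_i\ge-\bar\eta$ always, the scenario is undetected.

Put $\ell=2d_{\max}\Delta_\Phi$, $\Delta'=(\Phi-\ell)T_2\le\Delta_\Phi$ and $\gamma=\ell\chi T$. For large $h$, we have $\ell<\Phi$, $\gamma\le\Delta'$ and $\ell\chi\le2K$. Let

$$z=\Delta'g^F-\gamma g^V,\qquad y=z-a,$$

where $a_i$ is periodic, vanishes at the end of each slot of agent $i$, and evolves as follows:

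- Outside the slots of $i$, it grows at rate $\ell$, and so remains at most $\gamma$.
- In a slot of $i\in F$, it jumps up to $\Delta'$, stays constant for a time $T_1$, and then decreases at rate $\Phi-\ell$.
- In a slot of $i\notin F$, it decreases at rate $\ell(\chi-1)$.

We have $Hz=D(\Delta'\mathbf 1_F-\gamma\mathbf 1)$ and $0\le a\le\Delta'\mathbf 1$. Therefore $(Hy)_i\le2d_i\Delta'\le\ell$ at all times. The $i$th right-hand side of (4) is thus at least $w_i-\bar\eta-\ell$. This verifies (4) outside the slots of $i$, and in the second phase for $i\in F$.

During a slot of $i$, all neighbors have $a_j\le\gamma$. In the two remaining cases this gives $(Hy)_i\le0$, so the right-hand side of (4) is at least $w_i+\bar\eta+2\kappa$. For $i\in F$ in the first phase, this equals $2\kappa\ge0=\dot y_i$. For $i\notin F$, it equals $2K\ge\ell(\chi-1)=\dot y_i$.

All jumps of $y$ are downward, so Lemma 1(b) gives

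$$W^\Phi(F)\ge\Delta'g^F-\gamma g^V .$$

As $h\to\infty$, we have $\gamma/\Delta_\Phi=2d_{\max}\chi T\to0$. The ratio $\Delta'/\Delta_\Phi$ tends to a limit that approaches $1$ as $L\to\infty$. These estimates depend on the graph only through $d_{\max}$ and $\chi$, which proves both claims. $\square$

## 6. Accommodation before Fault Detection

The amplification occurs because the neighbors of a faulty agent follow its displaced state. If agents can transmit an internal variable, this can be prevented with a standard sliding-mode observer (see, e.g., Edwards et al., 2000). Let each agent run

$$\dot{\check x}_i=\phi_i+u_i+\bar\eta\,{\rm sgn}(x_i-\check x_i),\qquad\check x_i(0)=x_i(0). \tag{13}$$

The agent transmits $\check x_i$ instead of $x_i$ and forms $s_i$ from the variables $\check x$. The detector is unchanged.

The error $\check x-x^r\mathbf 1$ obeys the first equation of (3), with $w$ replaced by a signal bounded by $\bar\eta$. It converges to zero by the argument of Theorem 1 with $F=\emptyset$. The difference $\tilde x_i=x_i-\check x_i$ satisfies $\dot{\tilde x}_i=w_i-\bar\eta\,{\rm sgn}(\tilde x_i)$. For $i\notin F$, its modulus cannot increase, so $\tilde x_i\equiv0$. For $i\in F$, suppose that $\tilde x_i(t)>0$, and let $t_0$ be its last zero before $t$. Lemma 2 gives

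$$\tilde x_i(t)=\int_{t_0}^t(w_i-\bar\eta)\,dt'\le\Delta_\Phi .$$

Negative values are treated symmetrically. We have proved the following.

**Theorem 6.** *With the modification (13), every undetected scenario with fault magnitude at most $\Phi\le\infty$ satisfies $\limsup|e|\le\Delta_\Phi\mathbf 1_F$. In particular, healthy agents track the leader asymptotically. In the absence of faults, the trajectories are those of the baseline controller.*

## 7. Illustrative Examples

The values in this section are calculated from the theorems. They are worst cases over all leader motions with speed at most $v$, and over faults of unrestricted magnitude.

The five-agent network of Khalili et al. (2015) consists of the triangles $\{1,2,5\}$ and $\{3,4,5\}$. All weights are one, and the leader is linked to agent 2. Their parameters are $\bar\eta=0.6$ and $h=2$, so that $\nu=0.3$, and we take $v=1$. For a fault in agent 1, $g^{\{1\}}=(10/3,\,2,\,8/3,\,8/3,\,8/3)$. Theorem 2 gives

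$$W(\{1\})=(2,\ 1.2,\ 1.6,\ 1.6,\ 1.6)\qquad\text{for every }\kappa\ge1 .$$

Thus every healthy agent can be displaced by at least four times the threshold without an alarm.

Now let all agents be subject to faults, and take $h=12$, so that $\nu=0.05$. Here $g^V=(17,13,21,21,19)$, $\chi_f=3$ and ${\rm mc}=4$. By Corollary 1, $W(V)=(1.7,\,1.3,\,2.1,\,2.1,\,1.9)$ for $1\le\kappa\le1.8$, and every entry is strictly smaller for $\kappa\ge3$. By Theorem 4, the worst-case mean absolute error of agent 2 tends to $17\nu=0.85$ as $\kappa\to\infty$.

Finally, consider a path of $M$ followers with unit weights and the leader at one end. Then $g_i^V=i(2M-i)$. If $v\ge4\nu$, the last agent has $W_M(V)=2\nu M^2$ for every $\kappa\ge v$. With the modification (13), its asymptotic error is at most $2\nu$.

## 8. Conclusion

Under the signum baseline controller, the error caused by undetected faults is at most twice the detection threshold times an expected number of random-walk visits. For faults of unrestricted magnitude and a leader that may move fast enough, no switching gain removes more than half of this bound. When all agents may fail and the estimators are fast enough, fractional colorings decide whether the gain helps, and the maximum cut gives the high-gain limit of the mean offset. We have not determined the exact value of $W(F)$ for general gains when the upper bound is not attained. Slow leaders, higher-order agents, and networks in which some agents have already switched to adaptive controllers also remain to be studied.

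## References

Bauso, D., Giarré, L., and Pesenti, R. (2009). Consensus for networks with unknown but bounded disturbances. *SIAM Journal on Control and Optimization*, 48(3).

Cao, Y. and Ren, W. (2012). Distributed coordinated tracking with reduced interaction via a variable structure approach. *IEEE Transactions on Automatic Control*, 57(1).

Cruz, R.L. (1991). A calculus for network delay, Part I: Network elements in isolation. *IEEE Transactions on Information Theory*, 37(1).

Edwards, C., Spurgeon, S.K., and Patton, R.J. (2000). Sliding mode observers for fault detection and isolation. *Automatica*, 36(4).

Filippov, A.F. (1988). *Differential Equations with Discontinuous Righthand Sides*. Kluwer.

Garey, M.R., Johnson, D.S., and Stockmeyer, L. (1976). Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1(3).

Jadbabaie, A. and Olshevsky, A. (2015). Scaling laws for consensus protocols subject to noise. arXiv:1508.00036.

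Khalili, M., Zhang, X., Polycarpou, M., Parisini, T., and Cao, Y. (2015). Distributed adaptive fault-tolerant control of uncertain multi-agent systems. *IFAC-PapersOnLine*, 48, 66–71. arXiv:1505.05537.

Khalili, M., Zhang, X., Polycarpou, M., Parisini, T., and Cao, Y. (2018). Distributed adaptive fault-tolerant control of uncertain multi-agent systems. *Automatica*, 87, 142–151.

Locher, T. and Wattenhofer, R. (2006). Oblivious gradient clock synchronization. In *International Symposium on Distributed Computing*.

Murguia, C. and Ruths, J. (2018). On reachable sets of hidden CPS sensor attacks. In *American Control Conference*.

Pasqualetti, F., Bicchi, A., and Bullo, F. (2012). Consensus computation in unreliable networks: A system theoretic approach. *IEEE Transactions on Automatic Control*, 57(1).

Scheinerman, E.R. and Ullman, D.H. (1997). *Fractional Graph Theory*. Wiley.

Shi, M., Tesi, P., and De Persis, C. (2018). Self-triggered network coordination over noisy communication channels. arXiv:1808.03943.

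Teixeira, A., Shames, I., Sandberg, H., and Johansson, K.H. (2015). A secure control framework for resource-limited adversaries. *Automatica*, 51.

Zames, G. and Shneydor, N.A. (1976). Dither in nonlinear systems. *IEEE Transactions on Automatic Control*, 21(5).

Zhang, X., Parisini, T., and Polycarpou, M.M. (2004). Adaptive fault-tolerant control of nonlinear uncertain systems: An information-based diagnostic approach. *IEEE Transactions on Automatic Control*, 49(8).
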